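# Exact rest-spike bistability in the Cirillo–Sepulchre model, for its published parameters and small ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cirillo and Sepulchre added a slow inward current to the Morris–Lecar model to explain the coexistence of rest and spiking. From a numerically computed phase portrait, they deduced multistability in the singular limit. They also showed that a singular homoclinic trajectory persists if it is transversal. We prove a stronger statement without these assumptions. It holds for their conductances, activation functions and time constant, for applied currents in $[-0.7,-0.41]$, and for every sufficiently small time-scale ratio $\varepsilon$. There is exactly one homoclinic current, and it is transversal. Below it, every trajectory converges to a fixed point. Above it, there is exactly one periodic orbit, and every trajectory converges to this orbit or to a fixed point.

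## 1 Introduction

A neuron that can either rest or spike under the same input has the basic ingredient of bursting. Cirillo and Sepulchre [2] proposed a three-dimensional conductance-based model of this property. In their picture, the stable manifold of a saddle separates rest from spiking. The unstable manifold, followed through one spike, decides whether spiking is sustained.

Their analysis is conditional in three respects. The reduced phase portrait is obtained numerically. The singular Poincaré map is shown to have a fixed point, but its uniqueness and stability rest on simulations [2, §4.1]. Finally, the homoclinic trajectory is shown to persist only under a transversality hypothesis [2, Appendix A].

We settle these points for the parameter values of [2], for currents in $[-0.7,-0.41]$, and for small $\varepsilon$:

i) The singular homoclinic current exists, is unique, and is transversal.

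ii) There is no periodic orbit below the homoclinic current, and exactly one above it.

iii) The limit of every trajectory is identified, including trajectories that follow the repelling slow manifold. One bound on $\varepsilon$ serves for all currents, however close to the bifurcation.

We do not estimate this bound, so we make no claim about the value $\varepsilon=0.05$ simulated in [2].

Apart from [2], the closest results we know are planar: the singular saddle-homoclinic bifurcation of Franci, Drion and Sepulchre [7], and the analysis of excitability by De Maesschalck and Wechselberger [4]. In three dimensions, Szmolyan and Wechselberger [11] prove persistence of a singular cycle that is assumed to be hyperbolic. Computer-assisted methods give existence of periodic and homoclinic orbits in systems with one slow variable [3, 9].

Our main observation is that the reduced dynamics is a Liénard equation. We combine this with classical planar tools: Dulac functions and the saddle quantity [1], and comparison of rotated vector fields [5]. The proof evaluates elementary functions but integrates no differential equation numerically.

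Section 2 states the result and Section 3 establishes the reduced phase portrait. Section 4 treats the singular cycle and the singular homoclinic trajectory. Section 5 passes to $\varepsilon>0$. Two appendices contain the numerical details.

## 2 The model and the main result

With $\sigma(x)=1/(1+e^{-x})$, the model and parameters of [2] are

$$
\varepsilon\dot v=i-c(v)-n(v+1)-p(v-1),\qquad \dot n=S_n(v)-n,\qquad \tfrac32\dot p=S_p(v)-p,\tag{1}
$$

where $c(v)=2(v+0.8)+S_m(v)(v-1)$ and

$$
S_m=4.4\,\sigma\Big(\frac{v+0.19}{0.09}\Big),\quad S_n=8\,\sigma\Big(\frac{v+0.16}{0.145}\Big),\quad S_p=2\,\sigma\Big(\frac{v+0.5}{0.15}\Big).
$$

We take $i\in\mathcal I=[-0.7,-0.41]$ and work in the positively invariant box $\Omega=[-2,1]\times[0,8]\times[0,2]$. A dagger (†) marks an elementary bound on explicit functions of $v$. Appendix B gives the values needed to check these bounds.

Fixed points solve $i=i_s(v)$, where $i_s=c+(1+v)S_n-(1-v)S_p$. This function is strictly concave on $[-2,-0.7]$, with maximum $i_{SN}\in(-0.42,-0.41)$. It decreases on $[-0.8,-0.38]$, is below $-0.7$ on $[-0.54,-0.22]$, and increases on $[-0.22,1]$.† For $i<i_{SN}$ there are therefore three fixed points $x_l,x_m,x_h$, with

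$$v_l<v_m<-0.54,\qquad -0.22<v_h<-0.115.$$

The first two merge at $i_{SN}$.

**Theorem 1.** *For system (1) there are $\varepsilon_0>0$ and currents $i_H(\varepsilon)\in(-0.7,-0.478)$, convergent as $\varepsilon\to0$, such that the following holds in $\Omega$ for $0<\varepsilon<\varepsilon_0$ and $i\in\mathcal I$.*

*(a) If $i<i_H(\varepsilon)$, every trajectory converges to a fixed point, and almost every one converges to $x_l$.*

*(b) The saddle $x_m$ has a homoclinic trajectory if and only if $i=i_H(\varepsilon)$. At this current its invariant manifolds cross with nonzero speed in $i$, and every trajectory converges to a fixed point or to the homoclinic loop.*

*(c) If $i>i_H(\varepsilon)$, there is exactly one periodic orbit. It is hyperbolic and attracting, and every trajectory converges to it or to a fixed point.*

*In particular, for $i_H(\varepsilon)<i<i_{SN}$ the cycle and $x_l$ are both attracting, and together they attract almost all of $\Omega$.*

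We use two standard results.

- *Fenichel theory* [6, 8]. A compact normally hyperbolic part of the critical manifold persists together with its invariant foliation. The manifold, the foliation and the slow vector field converge in $C^r$ as $\varepsilon\to0$, for each finite $r$, also with respect to parameters. Fibers of an attracting part contract at a rate of order $1/\varepsilon$.
- *Passage through jump points* [10, 11]. Consider a singular trajectory of finite duration, made of attracting slow arcs and fast fibers, that meets the folds only at nondegenerate jump points. Trajectories of (1) converge to it as $\varepsilon\to0$ and as their initial points and parameters converge.

## 3 Reduced dynamics

In the coordinates $N=n-i/2$, $P=p+i/2$, the critical manifold does not depend on $i$:

$$c(v)+(1+v)N-(1-v)P=0.\tag{2}$$

Each voltage defines a straight *level line* of slope $\mu=(1+v)/(1-v)$. The folds are the envelope of these lines:

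$$N_F=-\tfrac12\big(c+(1-v)c'\big),\qquad P_F=\tfrac12\big(c-(1+v)c'\big).$$

A point of the critical manifold is attracting when

$$G:=c'+n+p=\frac{2(N-N_F)}{1-v}=\frac{2(P-P_F)}{1+v}>0.$$

The function $c''$ has a single zero, near $-0.217$. In $\Omega$ there are two folds: $F_l$, with $v\in(-0.48,-0.35)$, and $F_h$, with $v\in(-0.115,0)$.† They separate the attracting branches $S_l,S_h$ from the repelling branch $M$. In the $(N,P)$ plane, $F_l$ lies above its tangents and $F_h$ lies below its tangents. The tangent at $v=-0.1$ gives

$$N\ge\tfrac{11}{9}P+2.3759\quad\text{on }F_h.\tag{3}$$

Put $a=n-S_n$, $b=p-S_p$ and $J=i-i_s=(1+v)a-(1-v)b$. The slope of a reduced orbit in the plane is $s=2b/(3a)$. Differentiating (2) gives

$$G\dot v=Q:=(1+v)a-\tfrac23(1-v)b=\tfrac13\big(2J+(1+v)a\big).\tag{4}$$

The reduced vector field in the plane has divergence

$$-\tfrac53+D/G,\qquad D=\tfrac23(1-v)S_p'-(1+v)S_n'.$$

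This divergence is negative on $\mathcal L=S_l\cap\{v\le-0.54\}$. For $v\le-0.7$ we have $D<2.5$ and $G>1.72$.† On $[-0.7,-0.54]$, the bound $n\ge0$ gives $G\ge c'+(c+0.41)/(1-v)>0.6D$.†

At a fixed point the Jacobian determinant is $2i_s'/(3G)$. Hence $x_l$ is attracting, while $x_m\in S_l$ and $x_h\in M$ are saddles.

**Liénard form.** On $S_l\cap\{v\ge-0.7\}$ define $G_s=c'+S_n+S_p$ and

$$K=\frac6{1-v^2},\quad \kappa=\frac{2J}{1+v},\quad \gamma_s=\frac{1-v}2G_s,\quad \gamma=\gamma_s-\frac J2,\quad w=\kappa-\gamma.$$

Set $z=a+\kappa=3Q/(1+v)$ and $\ell=a+\gamma=N-N_F$. With primes denoting $d/dv$, orbits satisfy

$$n'=-Ka\ell/z.\tag{5}$$

The variable $y=\mu^3z$ then satisfies the Liénard equation

$$y'=-f+h/y,\qquad f=K\mu^3\phi,\qquad h=-K\mu^6\kappa w,\tag{6}$$

where

$$\phi=\phi_s-\frac{25+5v}{12}\kappa,\qquad \phi_s=\frac{1-v}6(5G_s-3D).$$

We also record that $w'=N_F'-S_n'+\kappa'$ and $\kappa'=(-2i_s'-\kappa)/(1+v)$.

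Folded singularities on $F_l$ are zeros of $w$. We have $w<0$ on $[-0.7,-0.54]$, $w'\ge10.5$ on $[-0.54,-0.35]$, and $w(-0.44)>0$.† So $w$ has a single zero $v_f$, which defines a point $x_f$.

At $x_f$ the desingularized field $(z,-Ka\ell)$ has trace $K\kappa-(S_n'-\kappa')$ and determinant $K\kappa w'$. There $2.7\le K\kappa\le11.2$ and $|S_n'-\kappa'|\le7$,† so the eigenvalues are not real. Consequently no orbit in $S_l$ or $M$ tends to $x_f$, in either direction of time.

**Lemma 2.** *Every orbit on $S_h$ reaches a jump point of $F_h$. Every orbit on $S_l$ reaches a jump point of $F_l$ or converges to a fixed point in $\mathcal L$. After a strict local maximum of $v$, an orbit on $S_l$ never returns to that voltage.*

*Proof.* On $S_h$ we have $J<-0.37$ and $b<0.143$.† So $a$ and $Q$ are negative and bounded away from zero, which proves the first claim.

On $S_l$, $Q=0$ implies $\dot Q=2J/3$. Since $J>0$ for $v\ge-0.54$, an orbit that has $Q\ge0$ there keeps $Q>0$ afterwards. The voltage cannot converge monotonically in this region as $t\to\infty$, because its limit would be a zero of $J$. Thus every orbit either reaches $F_l\setminus\{x_f\}$ or eventually stays in $\mathcal L$. In $\mathcal L$, negative divergence excludes cycles and separatrix loops, and the Poincaré–Bendixson theorem applies.

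Local maxima of $v$ lie in $\mathcal L$. Suppose the orbit returned to the level line of such a maximum. The orbit and a segment of that line would then bound a region in $\mathcal L$. Since $Q$ is affine along the segment, it is nonnegative there. The outward flux would be nonnegative, contradicting negative divergence. ∎

The same flux argument shows that the lower branch of $W^u(x_m)$ tends to $x_l$. The upper branch reaches $F_l$.

## 4 Rest-spike bistability

We parametrize both folds by $P$. Let $\Pi_h:F_l\to F_h$ be the upward jump followed by the flow on $S_h$. Let $\Pi_l:F_h\to F_l$ be the downward jump followed by the flow on $S_l$, where this is defined. Subscripts $0,1,2$ refer to the landing point on $S_l$, the point on $F_l$, and the point on $F_h$.

### 4.1 The upper branch

Let $T$ be the time spent on $S_h$, and put

$$\theta=e^{-2T/3},\qquad j(p)=1-0.15\max(1.95-p,0).$$

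**Lemma 3.** *The map $\Pi_h$ is increasing and $P_2>0.68$. If $p_1\le1.95$ or $p_2>p_1$, then*

$$\Pi_h'\le1.1\,j(p_1)\,\theta^{0.68}.$$

*If in addition $p_1\ge1.2$ and $p_2\ge1.34$, then $\Pi_h'\le1.09\,j(p_1)\,\theta^{0.75}$.*

*Proof.* The jump lands at a voltage in $[0.05,0.43]$, where $6.47<S_n<7.9$ and $S_p>1.95$.† The initial slope $s_1$ is therefore below $0.34<\mu_1$, so $\Pi_h$ is increasing.

On $S_h$ we have $S_p'<0.1S_n'$,† and

$$\dot s=s/3+\big(sS_n'-\tfrac23S_p'\big)\dot v/a.$$

Hence

$$s\text{ increases along the orbit whenever }s\ge0.07.\tag{7}$$

The lowest point of $F_l$ has $n=0$ and lands where $S_p>1.99$. By the tangent at $v=-0.47$, it has $p\ge p_*=(0.384-i)/1.47$. By (7), all orbits from $F_l$ lie above the line $p=p_*+(1.99-p_*)n/12$. This gives $P_2>0.68$, hence $v_2<-0.08$. It also gives $p>0.875$ at $v=0$.

Using (7) again, $s\le0.22$ for $v\ge0$. If $p_1\ge1.2$, then $s\le0.17$ there. Along the whole orbit, $s\le\bar s:=\max(s_2,0.07)$.

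For a solution of the variational equation, $W=\dot n\,\delta p-\dot p\,\delta n$ grows at the rate of the divergence. Put $B=\dot n-\dot p/\min(\mu,1)$. Direct differentiation gives

$$
\frac d{dt}\ln\frac WB\le
\begin{cases}
-\dfrac23+\Big(\dfrac13+\dfrac{2vS_n'}G\Big)\dfrac s{1-s},& v\ge0,\\[2mm]
-\dfrac23+\Big(\dfrac13-\dfrac{\dot\mu}\mu\Big)\dfrac s{\mu-s},& v\le0.
\end{cases}
$$

For $v\ge0$ we have $G\ge c'+\frac12\ge6vS_n'$.† The term containing $\dot\mu$ integrates to at most $\ln\frac{1-\bar s}{1-\bar s/\mu_2}$. On the relevant part of $F_h$,†

$$\frac{1-\bar s}{1-\bar s/\mu_2}\le1.1,\qquad \frac{\bar s}{3(\mu_2-\bar s)}\le0.21.$$

For $p_2\ge1.34$ these bounds improve to $1.09$ and $1/6$.† Thus $W/B$ is multiplied by at most $1.1\,\theta^{0.68}$ in general, and by at most $1.09\,\theta^{0.75}$ under the additional hypotheses.

At the end of the orbit, $W/B=\delta P_2$. At the start $b<0$, because on $S_h$ the sign of $b$ can change only from negative to positive. There

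$$\frac WB=\Big(1-\frac{\frac23|b|(1/\mu_1-1)}{|a|-\frac23|b|}\Big)\delta P_1.$$

Now $|a|-\frac23|b|\le7.19-N_1+\frac23P_1\le\frac{40}9(1/\mu_1-1)$.† So the bracket is at most $1-0.15|b|\le j(p_1)$. ∎

### 4.2 The lower branch

A point of $F_h$ with $P_0\ge0.675$ lands at $v_0\in(-0.7,-0.49)$, with $z_0>0$ and $a_0\le4.25$.† We say that it *spikes* if its orbit reaches $F_l$. By Lemma 2, such an orbit has $z>0$ throughout.

Orbits with $z>0$ are ordered graphs over $v$, so the spiking points form an upper interval. At most one point, $P_s(i)$, lands on $W^s(x_m)$. All remaining points tend to $x_l$.

Let $\nu$ be the ratio of the values of $\mu$ after and before the downward jump. A displacement $\delta P_0$ along $F_h$ changes $n$, at the fixed voltage $v_0$, by $\frac{(3-2\nu)a_0+\nu\kappa_0}{\mu_0z_0}\delta P_0$. At $F_l$ we have $n'=0$. Hence (6) gives

$$\Pi_l'=\frac{(3-2\nu)a_0+\nu\kappa_0}{z_0}\,\frac{\mu_0^2}{\mu_1^2}\,E(v_1),\qquad E(v)=\exp\Big(-\int_{v_0}^v\frac h{y^2}\Big).\tag{8}$$

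The function $E$ increases only for $v>v_f$ and for $v<v_m$. We bound these two contributions in turn.

**Lemma 4.** *The part $v>v_f$ of a spiking orbit contributes at most $\lambda\bar\kappa$ to $\ln E(v_1)$, where $\bar\kappa=3+28(i+0.7)$ and $\lambda=0.038$. If $v_1\ge-0.42$, one can take $\lambda=0.028$.*

*Proof.* On this part, $r=w/z=w/(w+\ell)$ lies in $[0,1]$, and $K\kappa\le\bar\kappa$.† By (5),

$$zr'=\mathcal D:=(1-r)w'+rN_F'+r(1-r)Ka.$$

Provided $\mathcal D>0$, the contribution equals $\int K\kappa\,r\,dr/\mathcal D$.

Since $v>-0.7$, we have $n>0.188$. Hence $N>0.393$ and $Ka\ge-5.5$.† If $v_1\ge-0.42$, then $a_1=-\gamma(v_1)>0$. Since $a$ can cross zero only downwards, in that case $a>0$ and $N>1.495$ throughout.

The lower bounds on $N$ bound $r$ from above, as follows.†

| $\bar v$ | −0.54 | −0.50 | −0.48 | −0.46 | −0.44 |
|---|---|---|---|---|---|
| lower bound on $w'$ for $v\ge\bar v$ | 10.5 | 12.4 | 13.7 | 15.2 | 17 |
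| lower bound on $N_F'$ for $v\ge\bar v$ | 10.6 | 14.9 | 17.5 | 20.4 | 23.5 |
| upper bound on $r$ for $v\le\bar v$ | 0 | 0.38 | 0.73 | | |
| the same, if $v_1\ge-0.42$ | 0 | | 0.31 | 0.49 | 0.71 |

Once $r$ exceeds an entry, the derivative bounds of its column apply. Thus $\mathcal D>0$. In general $\int r\,dr/\mathcal D\le0.0076+0.0156+0.0143$. If $v_1\ge-0.42$, the integral is at most $0.0046+0.0048+0.0073+0.0110$. ∎

We distinguish *case I*, $J(v_0)\ge0$, from *case II*, $J(v_0)<0$. In case II we have $v_0<v_m$ and $i<-0.478$, and the orbit may pass arbitrarily close to the saddle.

**Lemma 5.** *In case II, $E(v_f)\le Rz_0/a_0$, where $R=1.155$ for $i\le-0.65$, $R=1.11$ for $-0.65\le i\le-0.6$, and $R=1.075$ for $i\ge-0.6$.*

*Proof.* Put $x=3\ln\mu$, $\mu_m=\mu(v_m)$ and $\psi=0.37\mu_m^3$. On $[-0.7,-0.5]$ we have $(1-v)|i_s'|\le2.46$,† so

$$0<d\kappa/dx\le0.82+0.284\max(-\kappa,0).\tag{9}$$

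For $v\le v_m$ put $u=-\kappa$. By (9), $\mu^3\le\mu_m^3(1+0.346u)^{-3.52}$. In this range $\gamma_s\le2$ and $\phi_s\ge1.22$,† so

$$\frac{|h|}f\le\mu_m^3\,\frac{u(2+1.115u)}{(1.22+1.79u)(1+0.346u)^{3.52}}\le\psi,\qquad \mu^3u\le\psi.$$

(The two functions of $u$ involved have maxima below $0.3692$ and $0.354$.) It follows that

$$\Big(\ln\frac{Ey}{y+\psi}\Big)'=-\frac{h+\psi f}{y(y+\psi)}\le0,\qquad y_0+\psi\ge\mu_0^3a_0.$$

Therefore $E(v_m)\le(z_0/a_0)(1+\psi/y_m)$, where $y_m=y(v_m)$.

Suppose $f,h\ge0$ on $[v_m,v^*]$, and let $H(v)=\int_{v_m}^vh$. On this interval $y^2\le y_m^2+2H$, so $\int h/y^2\ge\frac12\ln(1+2H/y_m^2)$. Maximizing over $y_m$ gives

$$E(v_f)\le\frac{z_0}{a_0}\sqrt{1+\frac{\psi^2}{2H(v^*)}}.$$

It remains to choose $v^*$. Note that $h$ is concave in $i$.

- For $i\le-0.65$ take $v^*=-0.46$. Then $v_m<-0.54$ and $2H\ge2\int_{-0.54}^{-0.46}h>2.95\cdot10^{-4}$.†
- For $-0.65\le i\le-0.6$ take $v^*=-0.5$. Then $v_m<-0.575$ and $2H\ge2\int_{-0.56}^{-0.5}h>2.5\cdot10^{-4}$.†
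- For $i\ge-0.6$ define $v^*<-0.5$ by $\kappa(v^*)=0.6$. Up to $v^*$ we have $\gamma_s\ge1.22$,† so (9) gives

$$2H\ge\frac{2\mu_m^6}{0.82}\int_0^{0.6}u(1.22-1.125u)e^{2u/0.82}\,du>0.885\,\mu_m^6.$$

In each case $\phi>0$ and $w<0$ on $[v_m,v^*]$.† The three values of $R$ follow. ∎

**Lemma 6.** *A spiking orbit satisfies $\Pi_l'\le CP_0/\mu_1^2$, with $C$ given by*

| | case I | case II |
|---|---|---|
| $v_1\le-0.42$ | 0.180 | 0.193 |
| $v_1\ge-0.42$ | 0.164 | 0.179 |

*Proof.* The jump starts at a voltage in $(-0.115,-0.08)$. Hence $2\nu\ge2.347\mu_0$ and $\nu/(3-2\nu)<0.21$. By (2) and (3),

$$\frac{(3-2\nu)\mu_0^2}{P_0}\le\frac{\mu_0(3-2.347\mu_0)(1-\frac{11}9\mu_0)}{2.3759+c(v_0)/(1+v_0)}.$$

Divide $[-0.7,-0.49]$ into six intervals with left endpoints $\underline v$. On each, maximize the cubic numerator and minimize the denominator. The minimum is at an endpoint, since $c$ is concave. This gives the following upper bounds $A$.

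| $\underline v$ | −0.70 | −0.68 | −0.66 | −0.64 | −0.60 | −0.54 |
|---|---|---|---|---|---|---|
| $A$ | 0.1262 | 0.1279 | 0.1295 | 0.1339 | 0.1366 | 0.14 |

In case I, (8) and Lemma 4 give the constant

$$A\,\frac{1+0.21k}{1+k}\,e^{\lambda\bar\kappa},\qquad k=\frac{\max(\kappa(\underline v),0)}{4.25}.$$

This is increasing in $i$ up to $i_s(\underline v)$ and log-convex afterwards. It is therefore enough to evaluate it at $i=i_s(\underline v)$ and at $i=-0.41$.

In case II, $\kappa_0<0$, and Lemma 5 gives the constant $ARe^{\lambda\bar\kappa}$. Only $i<i_s(\underline v)$ can occur, which excludes the last interval. We evaluate at the largest admissible current in each range of Lemma 5.

These evaluations give the stated values of $C$. ∎

The last estimate says that $p$ falls substantially along high orbits.

**Lemma 7.** *For a spiking orbit, $P_0-P_1$ is at least*

$$0.2(1.74-P_1)\ \text{ if }p_1\ge1.2,\qquad 0.25(1.75-P_1)\ \text{ if }p_1\ge1.3,\qquad 0.208(2.07-P_1)\ \text{ if }p_1\ge1.4.$$

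*Proof.* Here $v_1>-0.42$, so $a>0$ throughout. The variable $p$ decreases, except possibly on a final arc where $b<0$. Such an arc requires $v_1<-0.39$ and $p_1<1.4$, and then $-b_1\le0.17+0.13i$.†

Follow this arc backwards while $p\ge p_1-0.01$, and put $u=v_1-v$. Then $v>-0.46$ and†

$$-b\le0.18+0.13i-2.9u,\qquad G\le52u,\qquad Q\ge\tfrac23J\ge\tfrac23(0.79+i).$$

Integrating $p'=-\frac23bG/Q$ bounds the rise of $p$ by $1.04(0.18+0.13i)^3/(0.79+i)<0.01$. So $p\ge p_1-0.01$ on the whole orbit, and $p\ge p_1$ if $p_1\ge1.4$.

At fixed $(v,p)$ with $b>0$, the slope $s=\frac23\mu b/(b+J/(1-v))$ is smallest for $i=-0.41$. For that current it increases with $p$. This gives:†

- $s\ge0.1$ on $[-0.7,-0.5]$ if $p\ge1.19$;
- $s\ge0.12$ on $[-0.64,-0.5]$ if $p\ge1.29$;
- $s\ge0.12$ on $[-0.64,-0.46]$ if $p\ge1.4$.

Let $(N_*,P_*)$ be the point of the orbit at the right endpoint of the relevant interval, and let $\underline s$ be the slope bound. Then $P_0-P_*\ge\underline s(N_0-N_*)$. Eliminating $N_*$ by (2) and $N_0$ by (3) gives the three estimates.

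The first estimate implies $P_0>1.02$, hence $v_0>-0.64$, as the other two require. If $v_0>-0.5$, then $P_0>1.78$ and the first two estimates are immediate. ∎

### 4.3 Uniqueness of the singular cycle

Let $P_u(i)$ be the point at which the upper branch of $W^u(x_m)$ reaches $F_h$. On $[0.675,\,2+i/2]$ define $\Pi=\Pi_h\circ\Pi_l$ at spiking points, and $\Pi=P_u(i)$ at all other points. The second clause is needed only for $i<-0.478$.

The map $\Pi$ is continuous and nondecreasing, and it maps the interval into its interior. Its derivative tends to zero at $P_s$. Indeed, the time spent near $x_m$ tends to infinity there, and the divergence at $x_m$ is negative.

**Proposition 8.** *For every $i\in\mathcal I$, the map $\Pi$ has exactly one fixed point. It attracts the whole interval, and $0\le\Pi'<0.99$ there.*

*Proof.* It suffices to show that $\Pi'<0.99$ at every spiking fixed point. Then $\Pi(P)-P$ crosses zero only downwards, hence exactly once, and monotonicity gives global attraction.

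Let $P_2=P_0$. Since $\frac32\dot p\le2-p$,

$$P_0-P_1\le(2-p_1)(1-\theta).\tag{10}$$

By Lemma 6, $\Pi'\le C\mathcal B$, where $\mathcal B=\Pi_h'P_0/\mu_1^2$. Since $N_1>0.393$, we have $v_1>-0.47$, that is, $P_1>0.3899$. Moreover,†

$$\mu_1^2\ge0.0837(P_1+1.16)\ \text{ if }v_1\le-0.42,\qquad \mu_1^2\ge0.066(P_1+1.69)\ \text{ if }v_1\ge-0.42.$$

Let $\bar P$ be an upper bound for $2+i/2$, so that (10) gives $P_0\le\bar P-(\bar P-P_1)\theta$. We take $\bar P=1.795$ in case I and $\bar P=1.761$ in case II.

If $p_1\ge1.2$, we may take $\bar P=1.71$ in case II. Indeed, for $i\ge-0.58$ Lemma 7 gives $P_0>1.07$. Then $v_0>-0.62$,† so $J(v_0)>0$.

*Orbits with $p_1\le1.2$.* Use the first bound of Lemma 3, and maximize $\theta^{0.68}(\bar P-(\bar P-P_1)\theta)$ over $\theta\in[0,1]$. The maximum is convex in $P_1$. Its ratio to the affine bound for $\mu_1^2$ is therefore largest at an endpoint of the range of $P_1$. The ranges are $[0.3899,0.8291]$, where $p_1<1.1791$, and $[0.829,\bar P-0.8]$. This gives the first two rows of the table below.

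*Orbits with $p_1\ge1.2$.* Lemma 7 gives $p_2>\max(p_1,1.34)$, so the second bound of Lemma 3 applies. With $\eta=2-p_1$,

$$\mathcal B\le1.09\,j(p_1)\,\theta^{0.75}\,\frac{\bar P-\eta\theta}{0.066(\bar P-\eta+1.69)}.$$

Lemma 7 and (10) give the bounds $\theta\le\bar\theta$ in the table. The right side increases with $\theta$ up to $\bar\theta$, and at $\theta=\bar\theta$ it increases with $p_1$. We evaluate it at the upper end of each row.

| orbits | $\bar\theta$, I | $\mathcal B\le$, I | $\bar\theta$, II | $\mathcal B\le$, II |
|---|---|---|---|---|
| $v_1\le-0.42$ | 1 | 5.15 | 1 | 5.11 |
| $v_1\ge-0.42,\ p_1\le1.2$ | 1 | 5.52 | 1 | 5.41 |
| $1.2\le p_1\le1.3$ | 0.816 | 5.63 | 0.793 | 5.36 |
| $1.3\le p_1\le1.4$ | 0.769 | 5.76 | 0.736 | 5.46 |
| $1.4\le p_1\le1.55$ | 0.697 | 5.79 | 0.668 | 5.49 |
| $1.55\le p_1\le1.7$ | 0.665 | 5.87 | 0.626 | 5.50 |
| $1.7\le p_1\le2$ | 0.602 | 5.82 | 0.543 | 5.26 |

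In every entry, $C\mathcal B<0.99$. ∎

### 4.4 Homoclinic trajectory

**Proposition 9.** *There is exactly one $i_H\in\mathcal I$ with $P_u=P_s$. It lies in $(-0.7,-0.478)$ and satisfies $\frac d{di}(P_u-P_s)>0$. The point $P_u$ spikes for $i>i_H$ and tends to $x_l$ for $i<i_H$.*

*Proof.* For $i\ge-0.478$, every landing point has $J(v_0)>0$ and spikes. Appendix A shows that $P_u$ tends to $x_l$ for $i=-0.7$. Both behaviours are open in $i$. It therefore suffices to prove the derivative inequality at every current where $P_u=P_s$.

*The unstable manifold.* On its upper branch, $\alpha=-a$ is positive. At $v=-0.54$ the branch is below the line $n=0.886+3(v+0.43)$. On this line, $K\alpha(\gamma-\alpha)<3(\kappa-\alpha)$ wherever $\alpha\ge0$ and $v\le-0.43$.† By (5) the branch cannot cross the line, so it meets $F_l$ at $v_1<-0.43$.

Take $u=N_F(v)$ as the independent variable. Then

$$\frac{d\ell}{du}=-1+\Theta\ell,\qquad \Theta=\frac K{N_F'}\,\frac{\gamma-\ell}{\ell+w}.$$

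Let $\mathcal T=\partial_i-5.6\,\partial_u$. For $i\le-0.478$ and $v\in[-0.7,-0.43]$, the ratio $K/N_F'$ is decreasing, and†

$$\mathcal T\gamma=5.6\Big(1-\frac{S_n'}{N_F'}\Big)-\frac12>0,\qquad \mathcal Tw=\frac2{1+v}+\frac12-5.6\frac{w'}{N_F'}<0.$$

Thus $\mathcal T\Theta>0$ at fixed $\ell$. Along the unstable manifolds $\ell(u,i)$, the function $\mathcal T\ell$ therefore solves a linear equation with nonnegative forcing.

Near the saddle, $\gamma-\ell=\rho(\ell+w)$ with $\rho$ smooth and positive. At the saddle this gives $(1+\rho)\mathcal T\ell=\mathcal T\gamma-\rho\mathcal Tw>0$. Hence $\mathcal T\ell>0$ up to the fold. There $d\ell/du=-1$, so $dN_1/di>-5.6$.

On $S_h$, the slope at fixed $(N,P)$ increases with $i$, because $a+b<0$. So $\partial_i\Pi_h\ge0$. From $N_1<1.237$, $N_2>3.21$ and $\dot n<7.9-n$ we get $e^{-T}<0.719$. Since $p_1<1.075$, Lemma 3 gives $\Pi_h'<0.824$. As $\mu_1<0.399$,

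$$dP_u/di>-5.6\cdot0.399\cdot0.824>-1.85.\tag{11}$$

*The stable manifold.* Between the landing point and $x_m$ we have $-0.7<v<v_m$ and $0<z\le a$. Write this arc as a graph $p(n,i)$, and put $\xi=-\partial_ip$. Differentiating $dp/dn=2b/(3a)$ gives

$$\frac{d\xi}{dn}=\frac2{3a}\Big[\xi-\frac{S_p'-S_n'b/a}G\big((1-v)\xi-1\big)\Big].$$

Let $q=S_p'-\mu S_n'=(G_s+|i_s'|)/(1-v)$. On $[-0.7,-0.54]$,†

$$q\ge1.54|i_s'|,\quad |i_s'|\le1.55,\quad G_s\le2.36,\quad \gamma_s\ge1.55,\quad S_n'/K\le0.42.$$

On the arc, $b/a\ge\mu>0.176$ and $G=G_s+a+b$. At the saddle, $\xi=(S_p'-sS_n')/|i_s'|>1.54$, because $s<\mu$.

At any point where $\xi=1.54+0.24a$, these bounds and (5) give

$$\frac{d\xi}{dn}\ge\frac{2\,[\xi(a+b)-\xi|i_s'|+q]}{3aG}\ge\frac{0.959+0.188a}{2.36+1.176a},\qquad 0<\frac{da}{dn}\le1+\frac{0.42}{a+1.55}.$$

For $a\le2.67$, the first bound exceeds $0.24$ times the second. So $\xi>1.54+0.24a$ in this range. For larger $a$, the same computation gives $d\xi/dn>0$ wherever $\xi=2.18$. The landing point has $a_0>2.67$,† hence $\xi>2.18$ there.

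At the landing point $s\ge\frac23\mu_0>0.1176$, and $F_h$ has slope $\mu_2<0.852$. Returning to the coordinates $(N,P)$,

$$-\frac{dP_s}{di}=\frac{\xi-(1+s)/2}{1-s/\mu_2}>1.88.$$

Together with (11), this proves the inequality. ∎

## 5 Persistence

Let $\Sigma$ be a thin strip in the plane $v=-0.3$, around the fast fibers that leave $F_h$ with $P\ge0.675$.

**Lemma 10.** *Consider a singular trajectory that starts on $\Sigma$ or on an attracting branch and reaches $\Sigma$ in finite time. The transition map along it converges in $C^1$ as $\varepsilon\to0$, with respect to the initial point and to $i$.*

*Proof.* The result is essentially that of [11]; we give a short argument that includes the parameter. Only the derivatives at a jump point need attention.

Write $Y=(n,p,i)$, $\varepsilon\dot v=\mathcal F$ and $\dot Y=X$, so that $Q=\mathcal F_YX$. Reversing $v$ if necessary, assume $Q>0$ at the jump point. Consider the passage through a voltage slab of small width $\delta$ around it.

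On entry, $\mathcal F/\varepsilon$ is close to $Q/G$. The equation $\dot{\mathcal F}=Q-G\mathcal F/\varepsilon$ then keeps $\mathcal F/\varepsilon$ above a positive constant independent of $\delta$. So $Y'=\varepsilon X/\mathcal F$ is bounded.

For a variation $\zeta$ at fixed $v$, put $\rho=\mathcal F_Y\zeta$ and $\hat\zeta=\zeta-\rho X/Q$. The variational equation becomes

$$\rho'=-\frac{\varepsilon Q}{\mathcal F^2}\rho+O(|\zeta|),\qquad \hat\zeta'=O(|\zeta|).$$

By Fenichel theory, $\rho=o(1)$ on entry. The singular coefficient is negative, so $\zeta$ changes by $O(\delta)+o(1)$ across the slab. The variation of the singular trajectory changes by $O(\delta)$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

**Lemma 11.** *For small $\varepsilon$ and all $i\in\mathcal I$, every trajectory in $\Omega$ crosses $\Sigma$ or converges to a fixed point.*

*Proof.* Suppose that $x_k(t)$ are counterexamples, with $\varepsilon_k\to0$ and $i_k\to i$.

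First suppose that, along a subsequence, some points $x_k(t_k)$ converge to a point of $S_l\cup S_h$. By Lemmas 2 and 3, the singular trajectory from that point crosses the interior of $\Sigma$ or converges to a fixed point in $\mathcal L$. The first alternative would make $x_k$ cross $\Sigma$. So $x_k$ enters a Fenichel neighbourhood over $\mathcal L$.

The slow flow there has negative divergence and finitely many fixed points. If $x_k$ stayed, it would converge to one of them. Hence it leaves, and the exit points accumulate at a point with $v=-0.54$ and $Q\ge0$. The singular trajectory from this point reaches $F_l$ and then $\Sigma$, a contradiction.

So the $x_k$ have no accumulation point on $S_l\cup S_h$. Take any $t_k\to\infty$. Along a subsequence, the slow components of $x_k(t_k+\cdot)$ converge locally uniformly on $\mathbb R$.

The distance from $x_k(t_k+\cdot)$ to $\overline M$ also tends to zero, locally uniformly. Indeed, through any point outside $\overline M$, the layer orbit either tends to $S_l\cup S_h$ or leaves $\Omega$ in backward time. Since $\overline M$ is a graph over the slow variables, the limit is a complete solution on $\overline M$ whose slow components are $C^1$.

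Such a solution can touch a fold only tangentially, hence only at $x_f$. It cannot stay at $x_f$, because $\dot n\ne0$ there. It cannot leave $x_f$ into $M$, because the eigenvalues are not real. The same applies to its limit sets, so it lies in a compact subset of $M$.

The only fixed point in $M$ is the saddle $x_h$, and index theory excludes cycles and homoclinic loops. By the Poincaré–Bendixson theorem, the limit solution is $x_h$.

Since $t_k$ was arbitrary, for large $k$ the trajectory $x_k$ eventually stays in a small fixed neighbourhood of $x_h$. It then lies on the repelling slow manifold, where $x_h$ is a hyperbolic saddle, and so converges to $x_h$. This is again a contradiction. ∎

*Proof of Theorem 1.* Let $u_\varepsilon(i)$ be the first intersection of the upper branch of $W^u(x_m)$ with $\Sigma$. Define $\Pi_\varepsilon:\Sigma\to\Sigma$ as the return map at points that return, and as $u_\varepsilon(i)$ at the others. As before, the second clause is needed only at currents where $x_m$ is uniformly hyperbolic.

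Near $W^s(x_m)$, project along Fenichel fibers to the slow manifold. Points on one side follow the lower branch of $W^u(x_m)$ to $x_l$. Points on the other side return near $u_\varepsilon$.

For a passage of duration $t$ near the saddle, negative divergence bounds the derivative of the planar transition map by $O(e^{-\beta t})$. Here $\beta>0$ is independent of $\varepsilon$. The fiber component and its derivatives are $O(e^{-\beta t/\varepsilon})$. With Lemma 10, this shows that $\Pi_\varepsilon$ is continuous and converges uniformly to a map $\Pi_0$. It also shows that $\Pi_\varepsilon$ has an arbitrarily small Lipschitz constant near $W^s(x_m)$, uniformly in small $\varepsilon$.

The image of $\Pi_0$ lies on the curve corresponding to $F_h$, and on this curve $\Pi_0=\Pi$. Fix $i_0\in\mathcal I$, and let $x^*$ be the fixed point given by Proposition 8. For $(i,\varepsilon)$ near $(i_0,0)$, the map $\Pi_\varepsilon$ contracts a fixed neighbourhood of $x^*$, in a suitable norm:

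- If $x^*$ spikes, this follows from Lemma 10, since $D\Pi_0(x^*)$ has eigenvalues $0$ and $\Pi'\in[0,1)$.
- If $x^*$ tends to $x_l$, the map is locally constant.
- If $x^*$ tends to $x_m$, it follows from the Lipschitz estimate above.

A fixed iterate of $\Pi_0$ maps $\Sigma$ into the interior of this neighbourhood, and so does the same iterate of $\Pi_\varepsilon$. By compactness of $\mathcal I$, there is $\varepsilon_0$ such that $\Pi_\varepsilon$ has a unique, globally attracting fixed point for all $i\in\mathcal I$ and $\varepsilon<\varepsilon_0$.

If $u_\varepsilon$ does not return, it is this fixed point. Otherwise the fixed point itself returns, and it defines a hyperbolic attracting periodic orbit. In that case $W^u(x_m)$ contains no homoclinic trajectory, since $u_\varepsilon$ would then be a periodic point of $\Pi_\varepsilon$ that is not fixed.

By Lemma 10, the signed distance from $u_\varepsilon$ to $W^s(x_m)\cap\Sigma$, measured in $P$, converges to $P_u-P_s$ in $C^1$ near $i_H$. By Proposition 9 it has a single, simple zero $i_H(\varepsilon)$ there, and $i_H(\varepsilon)\to i_H$. Away from $i_H$, the fate of $u_\varepsilon$ is the same as in the singular limit, by compactness.

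Finally, by Lemma 11, a trajectory that does not converge to a fixed point crosses $\Sigma$ infinitely often. Its crossings converge to the fixed point of $\Pi_\varepsilon$. For $i<i_H(\varepsilon)$ this is impossible, because that point lies in the open basin of $x_l$. For $i=i_H(\varepsilon)$ the trajectory converges to the homoclinic loop, and for $i>i_H(\varepsilon)$ to the periodic orbit. The stable manifolds of the saddles have measure zero, which gives the remaining statements. ∎

## 6 Conclusions

For the parameters of [2], currents in $\mathcal I$ and small $\varepsilon$, the model is bistable precisely between a transversal homoclinic bifurcation and a saddle-node bifurcation. It has no further attractors.

The constants in Section 4 are specific to these parameters, and we claim nothing for arbitrary conductances. An explicit value of $\varepsilon_0$ remains open. It would probably require validated computation, in the spirit of [3, 9].

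## Appendix A. The current $i=-0.7$

Let $Z_0$ be the point of $F_l$ with $v=-0.43$, and $Z_6$ the point of $F_h$ with $v=-0.0903$. We show that $P_u$ lies strictly below $Z_6$ and that $Z_6$ does not spike. It follows that $P_u$ tends to $x_l$.

In the tables, intermediate vertices are defined by $v$ and $p$, with $n$ given by (2). "Chord" is the slope of the segment from the preceding vertex.

| on $S_h$ | $Z_0$ | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ | $Z_5$ | $Z_6$ |
|---|---|---|---|---|---|---|---|
| $v$ | | 0.2 | 0.1 | 0.05 | 0 | −0.05 | −0.0903 |
| $p$ | 1.0745 | 1.124 | 1.209 | 1.257 | 1.306 | 1.350 | 1.3676 |
| $n$ | 0.8866 | 1.3947 | 2.1784 | 2.5739 | 2.9307 | 3.1919 | 3.2735 |
| chord | | 0.0974 | 0.1085 | 0.1214 | 0.1373 | 0.1685 | 0.215 |
| $s$ | | 0.0954 | 0.1076 | 0.1184 | 0.1355 | 0.1640 | 0.204 |

On $S_h$, the slope $s$ decreases as $p$ increases along a level line or along $F_h$. By (7), an orbit that passes at or above $Z_k$ has slope at most $s(Z_k)$ at all earlier times. The chord is steeper, so the orbit passed strictly above $Z_{k-1}$. The unstable manifold jumps below $Z_0$, by the line barrier in Section 4.4. It therefore arrives strictly below $Z_6$.

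| on $S_l$ | $x_m$ | | | | $Z_6$ |
|---|---|---|---|---|---|
| $v$ | −0.54155 | −0.56 | −0.58 | −0.60 | −0.6248 |
| $p$ | 0.8624 | 0.941 | 1.048 | 1.180 | 1.3676 |
| $n$ | 0.5372 | 0.9060 | 1.4426 | 2.1530 | 3.2735 |
| chord | | 0.2132 | 0.1994 | 0.1858 | 0.1674 |
| $s$ | | 0.2149 | 0.2009 | 0.1872 | 0.1713 |

Along a segment of slope $k$ in this second polygon,

$$\frac d{dn}\Big(\tfrac23b-ka\Big)=-\frac k3+\frac{(\frac23S_p'-kS_n')\,\big(1+v-k(1-v)\big)}G.$$

As $n$ increases, $v$ decreases and $G$ increases. The two factors in the numerator are positive. Their logarithmic derivatives in $v$ are at least $-4.7$ and $5.5$, so their product increases with $v$.

Hence $\frac23b-ka$ is concave on each segment. By the table it is positive except at $x_m$. The orbit from $Z_6$ thus stays below the polygon while $n>S_n(v_m)$. It cannot cross $v=v_m$ with $a>0$, so it does not spike.

## Appendix B. Numerical bounds

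Each daggered bound involves explicit functions of one variable. Where $i$ also appears, monotonicity or concavity in $i$ reduces the check to the extreme currents.

**Lower voltages.** The following values are rounded. The remaining functions are recovered from $c=(1-v)P_F-(1+v)N_F$, $c'=-N_F-P_F$ and $\sigma'=\sigma(1-\sigma)$.

| $v$ | $S_n$ | $S_p$ | $i_s$ | $i_s'$ | $\gamma_s$ | $\phi_s$ | $N_F$ | $P_F$ | $N_F'$ |
|---|---|---|---|---|---|---|---|---|---|
| −.70 | .1885 | .4172 | −.4785 | −1.026 | 1.985 | 1.512 | −1.557 | −.172 | 2.39 |
| −.68 | .2157 | .4630 | −.5005 | −1.176 | 1.970 | 1.442 | −1.504 | −.163 | 2.90 |
| −.66 | .2466 | .5121 | −.5254 | −1.307 | 1.950 | 1.382 | −1.440 | −.150 | 3.52 |
| −.64 | .2817 | .5645 | −.5526 | −1.412 | 1.921 | 1.333 | −1.363 | −.134 | 4.26 |
| −.62 | .3217 | .6201 | −.5817 | −1.488 | 1.882 | 1.297 | −1.269 | −.112 | 5.14 |
| −.60 | .3671 | .6785 | −.6119 | −1.529 | 1.829 | 1.271 | −1.156 | −.085 | 6.20 |
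| −.58 | .4186 | .7395 | −.6426 | −1.533 | 1.760 | 1.255 | −1.020 | −.050 | 7.46 |
| −.56 | .4768 | .8026 | −.6730 | −1.496 | 1.670 | 1.245 | −.856 | −.005 | 8.94 |
| −.54 | .5426 | .8675 | −.7022 | −1.420 | 1.554 | 1.237 | −.661 | .052 | 10.67 |
| −.52 | .6166 | .9334 | −.7295 | −1.307 | 1.409 | 1.224 | −.427 | .124 | 12.68 |
| −.50 | .6998 | 1 | −.7543 | −1.160 | 1.228 | 1.199 | −.151 | .213 | 14.99 |
| −.48 | .7931 | 1.0666 | −.7758 | −.989 | 1.007 | 1.151 | .174 | .325 | 17.58 |
| −.46 | .8972 | 1.1325 | −.7937 | −.801 | .740 | 1.072 | .554 | .462 | 20.45 |
| −.44 | 1.0131 | 1.1974 | −.8078 | −.608 | .424 | .952 | .993 | .629 | 23.52 |
| −.42 | 1.1415 | 1.2605 | −.8180 | −.420 | .055 | .783 | 1.496 | .829 | 26.70 |
| −.40 | 1.2833 | 1.3215 | −.8247 | −.248 | −.365 | .559 | 2.061 | 1.066 | 29.80 |
| −.38 | 1.4389 | 1.3799 | −.8281 | −.096 | −.832 | .284 | 2.685 | 1.340 | 32.57 |
| −.36 | 1.6090 | 1.4355 | −.8287 | .035 | −1.336 | −.034 | 3.359 | 1.650 | 34.68 |
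| −.34 | 1.7936 | 1.4879 | −.8268 | .157 | −1.858 | −.374 | 4.065 | 1.990 | 35.71 |

At $v=-0.47,\,-0.43,\,-0.39,\,-0.35$, the points $(N_F,P_F)$ are $(0.3568,0.3900)$, $(1.2366,0.7245)$, $(2.3662,1.1982)$ and $(3.7097,1.8167)$.

Between two adjacent nodes, a function $g$ differs from its chord by at most

$$\tfrac18\max|\Delta^2g|+4\cdot10^{-9}\max|g^{(4)}|.$$

Here $\Delta^2g$ ranges over the second differences at the two nodes, and the bound follows by comparison with the cubic interpolant. Since $|\sigma^{(k)}|\le2\sigma'$ for $1\le k\le6$, the last term is below $0.0002$ for $S_n,S_p,i_s$. It is below $0.02$ for $N_F'$ and below $0.003$ for the other columns. This reduces the bounds in this range to evaluations at the nodes and at the endpoints of the stated intervals.

**The $i$–$v$ curve.** For $v\le-0.7$ we have $c''<0$, $(1-v)S_p''\ge6.6S_p'$ and $(1+v)S_n''+2S_n'\le4.1S_p'$. Hence $i_s''<0$ there. The values $i_s(-0.8)=-0.4190$, $i_s'(-0.8)=-0.150$ and $i_s'(-0.85)>0$ locate $i_{SN}$.

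At $v=-0.3,\,-0.25,\,-0.22,\,-0.115$, the values of $i_s$ are $-0.815,\,-0.771,\,-0.710,\,-0.036$. On $[-0.22,-0.115]$,

$$i_s'=c'+(S_n+S_p)+\big((1+v)S_n'-(1-v)S_p'\big)>-10.7+4.9+8.4.$$

For $v\ge-0.115$, both $G_s$ and the last bracket are positive.

**The upper fold.**

| $v_2$ | −0.08 | −0.085 | −0.09 | −0.1 | −0.115 |
|---|---|---|---|---|---|
| $N_F$ | 3.2115 | 3.4106 | 3.6114 | 4.0153 | 4.6174 |
| $P_F$ | 0.6703 | 0.8390 | 1.0075 | 1.3414 | 1.8266 |
| $s_2$ at $i=-0.41$ | 0.3253 | 0.3091 | 0.2879 | 0.2146 | negative |
| landing voltage $v_0$ | −0.6997 | | −0.627 | −0.567 | −0.495 |

The slope $s_2$ increases with $i$. It decreases as $N$ increases along $F_h$, because $-b$ falls at rate at least $0.79$ and $-a$ at rate at most $1.35$. On each interval of the table, the bounds of Lemma 3 follow by taking $s_2$ at one end and $\mu_2$ at the other. For $p_2\ge1.34$ one has $s_2<0.27$.

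While $v_0\le-0.54$, we have $S_n'(v_0)\,dv_0/dN<0.92$. So $a_0$ increases along $F_h$ from its value at $v_2=-0.08$, which exceeds $2.67$.

**Positive voltages.** At $v=0,\,0.025,\,0.05,\,0.07,\,0.1$, the increasing function $c'$ equals $1.21,\,2.36,\,3.29,\,3.90,\,4.61$. At the same points, $6vS_n'$ equals $0,\,1.41,\,2.55,\,3.27,\,4.05$. The latter function increases on $[0,0.1]$ and never exceeds $4.8$. Hence $6vS_n'\le c'+\frac12$ on $[0,1]$.
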